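# The Capacity of Distributed Storage with Randomized Repair Against an Omniscient Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much data a distributed storage system with functional repair can hold when some nodes are malicious and a vanishing probability of failure is allowed. The adversary is computationally unbounded and sees everything except future coin tosses. It controls at most $t$ nodes at a time and $b$ nodes in all. Each node stores $\alpha$, a repair downloads $\beta$ from each of $d$ nodes, and any $k$ nodes must yield the file, where $2t<k\le d$. With $a_i=\min\{\alpha,(d-i)\beta\}$ and $e=\min\{t,b-t\}$, the capacity is

$$\min\Big\{\sum_{i=e}^{k-2t+e-1}a_i,\ \sum_{i=t}^{k-e-1}a_i\Big\}.$$

Whenever repair bandwidth is a bottleneck this exceeds the known upper bound for deterministic codes, in some cases by a factor of $2t+1$. For any fixed number of repairs it is attained with private coins and synchronous one-way transmissions. A trusted verifier with public memory and sublinear communication cannot increase it. For finite $b$, such a verifier does allow a file of $\mathcal M$ bits to be kept at capacity forever, with $O(\log\mathcal M)$ extra bits per repair. We also give a min-cut formula for the capacity of any finite storage network in which the verifier can reach the nodes of some data collector during each repair.

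## I. INTRODUCTION

We consider a file that is stored in coded form on $n$ nodes and must be recoverable by a data collector from any $k$ of them. Each node holds $\alpha$ units. When a node fails, a newcomer replaces it by downloading $\beta$ units from each of $d$ helpers. Write

$$a_i=\min\{\alpha,(d-i)\beta\},\qquad S(x,y)=\sum_{i=x}^{y-1}a_i .$$

If all nodes are honest, the largest file that can be maintained has size $S(0,k)$, and network coding attains it [2].

Repair also spreads errors. A helper that sends a wrong packet contaminates the newcomer, which later contaminates others. Pawar, El Rouayheb and Ramchandran [3, Theorem 6] showed that a deterministic code that always decodes correctly, against an omniscient adversary controlling $t$ nodes, stores at most

$$S(2t,k). \tag{1}$$

The $2t$ largest terms of the sum are lost. Bound (1) has since served as the benchmark for secure regenerating codes.

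Dikaliotis, Dimakis and Ho [1] observed that random projections of the stored data form a short codeword, from which a trusted verifier can locate corrupted disks. The randomness may be public, provided that it is drawn after the errors are made. Their analysis covers errors in the stored data of an MDS code. It leaves open how much a system can store when malicious nodes lie during repairs and also lie about their hashes.

*Our contribution:* We answer this question exactly. Hashing lets a newcomer discard bad packets, but the bandwidth spent on them is lost. On the other hand, the newcomer learns who cheated, and its accusation helps a later collector, even though the accuser may itself be lying. The capacity is set by the balance between these two effects.

*Theorem 1:* Let $1\le t\le b\le\infty$, $2t<k\le d<n$ and $e=\min\{t,b-t\}$. Consider an omniscient adversary that cannot predict future coin tosses and corrupts at most $t$ active nodes at a time and $b$ nodes in all. The capacity with vanishing probability of failure is

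$$C=\min\{S(e,\,k-2t+e),\ S(t,\,k-e)\}. \tag{2}$$

For every fixed number of repairs, $C$ is attained by a scheme in which the helpers toss private coins and transmit in two synchronous rounds, with no verifier, feedback or common randomness. At any higher rate the failure probability is at least $1/2-o(1)$ after at most $k$ repairs. This remains true with public coins, a trusted verifier whose memory the adversary can read, and extra communication sublinear in the file size.

The two extreme cases compare with (1) as follows.

| Setting | File size | Terms of $S(0,k)$ that are lost |
|---|---|---|
| Deterministic codes [3] | at most $S(2t,k)$ | the $2t$ largest |
| Randomized, $b\ge 2t$ | $S(t,k-t)$ | the $t$ largest and the $t$ smallest |
| Randomized, $b=t$ (the adversary of [3]) | $\min\{S(0,k-2t),S(t,k)\}$ | the $t$ largest or the $2t$ smallest, whichever sum is greater |

Since $C\ge S(t,k-t)$, the capacity is strictly larger than (1) whenever $\alpha>(d-k+1)\beta$. For $d=k=2t+1$ and $\alpha=d\beta$, the three rows equal $\beta$, $(t+1)\beta$ and $(2t+1)\beta$.

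The case of minimum storage is of particular interest. Put $\kappa=k-2t$, so that a file of size $\kappa\alpha$ has just enough redundancy for a collector to correct $t$ errors. With honest helpers, repairing an $(n,\kappa)$ MDS code requires $\beta\ge\alpha/(d-\kappa+1)$. With malicious helpers, (1) raises this to $\alpha/(d-2t-\kappa+1)$. At the smaller of these two values,

$$S(t,k)-S(0,\kappa)=S(\kappa,k)-S(0,t)\ge t(d-k)\beta\ge0,$$

so $C=\kappa\alpha$ when $b=t$. Against $t$ corrupt nodes in all, securing the repairs of a minimum-storage system therefore costs asymptotically no bandwidth.

The scheme of Theorem 1 uses hashes that are sublinear but not logarithmic in the file size, and headers that grow rapidly with the number of repairs. The verifier of [1] removes both drawbacks.

*Theorem 2:* In the setting of Theorem 1, let $\alpha,\beta$ be integers and let a trusted verifier with public memory be available. Arbitrarily large files, of $\mathcal M$ bits, can be stored at rate exactly $C$ by communicating $O(\log\mathcal M)$ extra bits per repair. If $b<\infty$, the probability that any collector ever fails, over an infinite sequence of repairs, is at most $1/\mathcal M$. If $b=\infty$, it is at most $T/\mathcal M$ over $T$ repairs.

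With a verifier, the method extends to unequal node sizes, unequal links and arbitrary families of corruptible sets. For sets of nodes $K,Z_1,Z_2$, delete from the information flow graph every repair link $h\to v$ such that $\{h,v\}$ meets both $Z_1$ and $Z_2$. Let $\mu(K,Z_1,Z_2)$ be the min-cut from the source to $K\setminus(Z_1\cup Z_2)$ in the remaining graph.

*Theorem 3:* Consider a finite storage network with a trusted verifier with public memory. Let the adversary be omniscient except for future coin tosses, and let it corrupt a set of nodes from a family $\mathcal Z$ closed under subsets. Assume that for each repair there is a collector whose nodes are all older than the newcomer and active during that repair. Then the capacity is the minimum of $\mu(K,Z_1,Z_2)$ over all collectors $K$ and all $Z_1,Z_2\in\mathcal Z$, and $O(\log\mathcal M)$ extra bits per repair suffice.

Earlier constructions for the omniscient adversary aim at (1). They reach it at the minimum-bandwidth and minimum-storage points [3], [4], [5], and polytope codes give further lower bounds [6]. Rank-metric codes handle errors that are inserted only once [7]. Rates above (1) were obtained in the bandwidth-limited regime by restricting what the adversary knows [3], [8]. In network communication, errors can be reduced to erasures when the source shares secrets with the nodes [9], or, for attacks on links, when the adversary is causal [10]. Here there are no secrets, and the source has left before the errors are made. Indeed (2) can be smaller than the erasure bound $S(t,k)$.

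Several of our tools are borrowed. Hashes that commute with the code come from [1] and [12]. Recording pairs of nodes of which one must be faulty is the idea of dispute control [13]. Our private-coin hash is a multivariate form of the row-and-column equality test [14]. Lemma 1 is the greedy network code construction of [15], in the form with bounded field size used for storage in [16]. Confusing two adversary sets is the standard approach to converses [3], [11].

## II. MODEL

Sizes are measured in units of $L$ bits, where $L\to\infty$ and all other parameters are fixed. Constants in $O(\cdot)$ may depend on those parameters, and logarithms are binary.

A source encodes a uniformly random file of $\mathcal M$ bits onto nodes $1,\dots,n$ and leaves. In the $i$th repair an active node fails and node $n+i$ joins. Each of $d$ surviving nodes sends it at most $(\beta+o(1))L$ bits. Every node stores at most $(\alpha+o(1))L$ bits, and a newcomer need not reproduce the lost content. Between repairs, a collector may read any $k$ active nodes. All parties know the numbers of the nodes they communicate with.

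The adversary chooses the failures, the helpers and the collectors. It may corrupt a node on arrival or between repairs, and it then controls that node until the node fails. At most $t$ active nodes are corrupt at any time, and at most $b$ nodes are ever corrupt. The adversary is computationally unbounded and knows the file, all memories, all messages and all coins tossed so far. Communication takes place in synchronous rounds. In each round the adversary sees the honest messages before it chooses its own.

We distinguish two kinds of schemes.

- In a *plain* scheme all coins are private, and repair messages go only from the helpers to the newcomer.
- An *assisted* scheme may also use public coins and a verifier. The verifier cannot be corrupted, its memory is visible to the adversary, and it is told which nodes fail and which nodes help. At setup and in each repair, the parties present may exchange $o(L)$ further bits in any pattern. We call this the side channel. A collector sees its $k$ nodes, the public coins and the memory of the verifier.

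Let $F$ be the event that some collector does not output the file. A rate $R$ is achievable if, for every fixed number $T$ of repairs, there is a sequence of schemes with $\mathcal M/L\to R$ and $\mathbb P[F]\to0$ uniformly over adversaries. The capacity is the supremum of the achievable rates. Theorem 1 says that it is the same for plain and assisted schemes. We do not try to make decoding computationally efficient in $t$.

In a *finite storage network*, the arrivals, failures, helpers and collectors are fixed in advance. Node $v$ has size $\alpha_v$, and the link from a helper $h$ to $v$ has size $\beta_{hv}$. We identify a collector with the set of nodes it reads. The information flow graph [2] has edges $v_{\rm in}\to v_{\rm out}$ of capacity $\alpha_v$ and $h_{\rm out}\to v_{\rm in}$ of capacity $\beta_{hv}$. Edges of infinite capacity join the source to $v_{\rm in}$ for each initial node $v$. A cut to a set of nodes separates the source from all of their out-vertices.

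## III. HASHES AND ACCUSATIONS

### A. Illustrating example

Let $n=4$, $k=d=3$, $\alpha=3$, $\beta=1$ and $t=b=1$. Bound (1) allows a file of one row. We store three rows, with a full copy on every initial node.

Suppose that node 4 fails and node 5 receives one combination of the rows from each of nodes 1, 2 and 3. These combinations are independent, so they cannot be checked against each other. Once they have arrived, node 5 asks each helper to project its three stored rows on a random vector. The majority answer is the projection of the file, and with high probability it exposes any wrong packet.

If node 1 cheated, node 5 is left with two rows, and it stores them together with an accusation of node 1. A collector reading nodes 1, 2 and 5 can no longer take a majority over three copies. It does know that either node 1 or node 5 is corrupt, so it can trust node 2.

Now suppose that node 2 is replaced by node 6, and node 1 cheats again. A collector reading nodes 1, 5 and 6 sees two accusations of node 1 and concludes that both accusers are honest. Together they hold three independent rows.

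If $b\ge2$, node 1 can cheat and then fail, after which the adversary corrupts another node. The accusation is then useless, and (2) gives a capacity of two rows.

### B. General case

By scaling and continuity we may take $\alpha$ and $\beta$ to be integers. The file is a matrix $X\in\mathbb F_q^{B\times N}$ with $B=C$, and $L=N\log q$.

Without a verifier, a helper can also lie about its coding coefficients. It could then send a packet that is correct but useless. We prevent this by fixing coefficients in advance for every history that a node might claim.

*Definition 1:* A node $v\le n$ has a single *label*, which accuses nobody. A label of a node $v>n$ consists of the number $v$, a set $J$ of at most $t$ older nodes, which it *accuses*, and $d-|J|$ labels of distinct older nodes, called its *parents*.

The nodes $1,\dots,n+T$ have finitely many labels. From them we build an acyclic graph $\Gamma$ with

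- $B$ source vertices;
- $\alpha$ storage vertices for each label $\sigma$;
- $\beta$ packet vertices for each pair $(\sigma,v)$, where $v$ is younger than the node of $\sigma$.

Every source vertex points to every storage vertex of the initial nodes. Every storage vertex of $\sigma$ points to every packet vertex of $(\sigma,v)$. If $\sigma$ is a parent of a label $\tau$ of $v$, then every packet vertex of $(\sigma,v)$ points to every storage vertex of $\tau$.

A *separator* for a vertex set $W$ is a vertex set that meets every path from a source to $W$, endpoints included.

*Lemma 1:* Let a graph be built one vertex at a time, starting from $B$ sources that carry a basis of $\mathbb F_q^B$. A vertex is live until it is retired. Suppose that at most $\Lambda$ vertices are live at once, that the in-neighbors of each new vertex are live, and that $q\ge2^\Lambda$. Then each new vertex can be given, on arrival, a linear combination of the vectors of its in-neighbors so that the following always holds: a set of live vertices whose vectors have rank $r$ has a separator of size at most $r$.

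*Proof:* The claim holds for sets of sources. Let $x$ be a new vertex and let $V$ be the span of its in-neighbors. Choose the vector of $x$ in $V$, outside every subspace that is spanned by live vectors and does not contain $V$. This is possible because at most $q$ proper subspaces cannot cover $V$.

Let $W$ be a set of earlier live vertices. If $x$ increases the rank of $W$, add $x$ to a separator for $W$. Otherwise the span of $W$ contains $V$. Adding the in-neighbors of $x$ to $W$ then leaves its rank unchanged, and a separator for this enlarged set also separates $W\cup\{x\}$. ∎

Apply Lemma 1 to $\Gamma$, retiring no vertex. This gives an $\alpha\times B$ matrix $G_\sigma$ for each label and a $\beta\times B$ matrix $P_{\sigma,v}$ for each pair. The packet $P_{\sigma,v}X$ can be computed from $G_\sigma X$. For a label $\tau$ of $v$, the content $G_\tau X$ can be computed from the packets $P_{\sigma,v}X$ of its parents. The *rank* of a set of labels is the rank of their matrices $G_\sigma$ stacked together.

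*Lemma 2:* Let $e\le j\le t$ and $m=k-2t+j-e$. Any $m$ labels of distinct nodes, each accusing at most $j$ nodes, have rank $B$.

The ancestors of these labels may accuse up to $t$ nodes, and the labels may give conflicting histories for the same node.

*Proof:* Suppose not. By Lemma 1 their storage vertices have a separator $\Omega$ with $|\Omega|<B$. In particular, some source lies outside $\Omega$. Call a label *blocked* if none of its storage vertices can be reached from a source by a path avoiding $\Omega$. The $m$ given labels are blocked.

Let $v_0<\dots<v_{p-1}$ be the nodes that have a blocked label. Choose a blocked label $\tau_i$ of each $v_i$, using the given label if there is one. Let $j_i\le t$ be the number of nodes that $\tau_i$ accuses.

Suppose that some storage vertex of $\tau_i$ lies outside $\Omega$. Then $v_i$ is not an initial node. At least $d-j_i-i$ parents $\sigma$ of $\tau_i$ belong to nodes other than $v_0,\dots,v_{i-1}$, and these parents are not blocked. For each of them, all $\beta$ packet vertices of $(\sigma,v_i)$ must lie in $\Omega$.

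Thus $\Omega$ contains either all $\alpha$ storage vertices of $\tau_i$ or at least $(d-j_i-i)\beta$ packet vertices addressed to $v_i$. The vertices counted for different $i$ are distinct.

If $p\ge k-t-e$, the first $k-t-e$ nodes already give $|\Omega|\ge S(t,k-e)\ge B$, a contradiction. So $p<k-t-e$. Let $I$ be the set of the $m$ positions occupied by the given labels. Then

$$|\Omega|\ge\sum_{i<p}a_{t+i}+\sum_{i\in I}(a_{j+i}-a_{t+i}).$$

The sequence $a_0,\dots,a_d$ is nonnegative, nonincreasing and concave, so $a_{j+i}-a_{t+i}$ is nondecreasing in $i$. The right side is therefore smallest when $I=\{0,\dots,m-1\}$, and

$$|\Omega|\ge S(j,j+m)=S(j,\,k-2t-e+2j)=:f(j).$$

It remains to check that $f$ is concave on $\{e,\dots,t\}$. For $e\le j\le t-2$ put $x=k-2t-e+2j$, so that $j<x\le k-4$. Then

$$f(j+2)-2f(j+1)+f(j)=(a_j-a_{j+1})-(a_x-a_{x+2})-(a_{x+1}-a_{x+3})\le0,$$

because $a_j-a_{j+1}\le a_x-a_{x+1}\le a_x-a_{x+2}$. Hence $|\Omega|\ge\min\{f(e),f(t)\}=C=B$, again a contradiction. ∎

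The next definition describes which nodes could be the honest ones.

*Definition 2:* Let $K$ be a set of at least $k$ active nodes, each asked to present a label. For $A\subseteq K$, let $J(A)$ be the set of all nodes accused by the labels presented in $A$. The set $A$ is *credible* if each of its members presents one of its own labels and

$$|K\setminus A|\le t,\qquad J(A)\cap A=\emptyset,\qquad |(K\setminus A)\cup J(A)|\le b .$$

If honest nodes accuse only nodes that are or were corrupt, then the honest members of $K$ form a credible set.

*Lemma 3:* If $A$ and $A'$ are credible, the labels presented in $A\cap A'$ have rank $B$.

*Proof:* Let $D=A\cap A'$ and $J=J(D)$. The sets $A\setminus A'$ and $J$ are disjoint, and both lie in $(K\setminus A')\cup J(A')$. Hence $|A\setminus A'|\le\min\{t,b-|J|\}$, and

$$|D|\ge k-t-\min\{t,\,b-|J|\}.$$

Put $j=\min\{t,\max\{e,|J|\}\}$. Every label in $D$ accuses at most $j$ nodes. If $j=e$, we use $|D|\ge k-2t$. If $j>e$, then $e<t$, so $b=t+e$, and also $|J|\ge j$. In both cases $|D|\ge k-2t+j-e$, and Lemma 2 applies. ∎

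*Proof of Theorem 1 (achievability):* We maintain the following invariant, which the source establishes.

> Every honest active node stores one of its own labels $\sigma$ together with $G_\sigma X$, and $\sigma$ accuses only nodes that are or were corrupt.

A collector looks for a credible set $A$ and a matrix $X'$ such that each node of $A$ shows the data $G_\sigma X'$, where $\sigma$ is the label it presents. It outputs $X'$. Under the invariant, the honest nodes together with $X$ are one solution. For any solution $(A,X')$, we have $G_\sigma(X'-X)=0$ on the honest nodes of $A$, so $X'=X$ by Lemma 3. This decoder works for any number of columns.

For repair, take $N=s^d$. Regard each row of length $N$ as a polynomial in $z_1,\dots,z_d$ of degree less than $s$ in each variable. Node $v$ is built in two rounds.

1. Each helper $h$ sends its label $\sigma_h$ and the packet $y_h=P_{\sigma_h,v}X$.
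2. Each helper then draws a uniform $\rho_h\in\mathbb F_q$. It sends $\rho_h$ and, for each $i\le d$, the result of substituting $z_i=\rho_h$ in its $\alpha$ stored rows.

The newcomer indexes its helpers by $h=1,\dots,d$. From helper $h$ it uses only the substitution $z_h=\rho_h$, which we call the hash of $h$. A set $A$ of helpers *passes* if it is credible and there is an $X'$ such that, for all $h\in A$,

$$y_h=P_{\sigma_h,v}X'\quad\text{and}\quad\text{the hash of }h\text{ equals }(G_{\sigma_h}X')\big|_{z_h=\rho_h}.$$

A helper with a missing or malformed message belongs to no passing set. The newcomer accepts each helper that lies in some passing set and accuses the others. It forms its label with the accepted labels as parents, and computes its content from the accepted packets.

The set $H$ of honest helpers passes, with $X'=X$. So at most $t$ helpers are accused, and all of them are corrupt. The invariant is therefore preserved unless an accepted helper $h$ has a nonzero error

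$$E_h=y_h-P_{\sigma_h,v}X .$$

Let $\pi$ denote the simultaneous substitution $z_g=\rho_g$ for all $g\in H$. Suppose that $h$ lies in a set $A$ that passes with $X'$. For $g\in A\cap H$, the hash of $g$ agrees with both $X$ and $X'$, so $G_{\sigma_g}\pi(X'-X)=0$. Lemma 3 gives $\pi(X'-X)=0$, and hence

$$\pi(E_h)=P_{\sigma_h,v}\,\pi(X'-X)=0 .$$

However, $E_h$ is fixed at the end of the first round, before the honest values $\rho_g$ are drawn. If $E_h\ne0$, view a nonzero row as a polynomial in the variables of the corrupt helpers and take one of its nonzero coefficients. This is a polynomial of degree less than $ds$ in the variables of $H$. By the Schwartz–Zippel lemma it vanishes under $\pi$ with probability at most $ds/q$.

A union bound over repairs and corrupt helpers gives $\mathbb P[F]\le Ttds/q$. Let $q$ be a power of two between $N^2$ and $2N^2$, and let $s\to\infty$. The graph $\Gamma$ does not depend on $s$, so eventually $q\ge2^\Lambda$, and the labels have constant length. The second round costs $(d\alpha N/s+1)\log q=o(L)$ bits per helper. Finally $\mathcal M=CL$ and $\mathbb P[F]\to0$. ∎

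### C. Logarithmic communication

*Proof of Theorem 2:* The verifier gives each node a single label, determined by the accusations that the node reports on arrival. It builds the corresponding part of $\Gamma$ as the repairs occur, using Lemma 1. Packet vertices are retired after their repair, and storage vertices are retired when their node fails. Thus $\Lambda=B+n\alpha+d\beta$ suffices for all time. The proofs of Lemmas 2 and 3 apply unchanged to the labels of active nodes.

For each active node the verifier keeps its matrix $G_h$ and the set it accuses. If $b<\infty$, it also counts how often the node has been accused, up to $b+1$. A node accused more than $b$ times is *banned*. These records mention at most $n(t+1)$ nodes, so names can be reused and the records occupy $O(\log q)$ bits. Collectors take the matrices and accusations from the verifier and decode as before. A repair proceeds as follows.

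1. The verifier chooses the packet matrices $P_h$ and tells each helper which combinations to send. It gives these matrices and its records to the newcomer. The helpers send their packets $y_h$.
2. The newcomer draws a uniform $\rho\in\mathbb F_q$ and sends it to the helpers. Each returns the product of its content with $r=(1,\rho,\dots,\rho^{N-1})^T$.
3. The honest answers are $G_h(Xr)$. The newcomer runs the collector's decoder on all $d$ answers and obtains $Xr$. It accuses $h$ if $y_hr\ne P_h(Xr)$ or if $h$ is banned.
4. The newcomer reports its accusations. A report that is not a set of at most $t$ helpers is treated as empty. The verifier chooses the newcomer's combinations of the accepted packets and sends it their coefficients.

Apart from the packets, this takes $O(\log q)$ bits. While the invariant holds, the decoding in step 3 is always correct. An honest node is then accused only by corrupt nodes, once at most by each, so it is never banned. The invariant can therefore fail only if an honest newcomer accepts a wrong packet.

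Call it a *trial* when a helper that is not banned sends a wrong packet to an honest newcomer. A nonzero row of the error is a polynomial of degree less than $N$, fixed before $\rho$ is drawn. So a trial escapes detection with conditional probability at most $N/q$.

Each detected trial produces an accusation. If $b<\infty$, there are thus at most $b(b+1)$ trials up to and including the first repair in which one escapes. This gives

$$\mathbb P[F]\le b(b+1)N/q$$

over the infinite sequence of repairs. If $b=\infty$, the bound is $tN/q$ per repair.

Let $c=b(b+1)$ in the first case and $c=t$ in the second. Take the least power of two $q\ge2^\Lambda$ with $q/\log q\ge cBN^2$. Since $\mathcal M=BN\log q$, we get $cN/q\le1/\mathcal M$ and $\log q=O(\log\mathcal M)$. ∎

## IV. UPPER BOUND AND ARBITRARY NETWORKS

The converse rests on one observation. When a link delivers nothing useful, the other parties cannot tell which of its two ends is at fault.

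*Lemma 4:* Fix a finite storage network and a collector $K$. Suppose that the adversary is allowed to corrupt all nodes of $Z_1$ on arrival, and is alternatively allowed to do so for $Z_2$. Let $\mu=\mu(K,Z_1,Z_2)$. For every assisted scheme, some adversary causes

$$\mathbb P[F]\ge\tfrac12\big(1-2^{(\mu+o(1))L-\mathcal M}\big).$$

*Proof:* Consider the run, up to the time of the collector, in which every party follows the scheme but each deleted link delivers only zeros. An adversary controlling $Z_1$ can produce this run. On each deleted link it controls either the sender, which sends zeros, or the receiver, which acts as if it had received zeros. The same is true of $Z_2$.

Let $V$ consist of the final contents of $K\setminus(Z_1\cup Z_2)$, the verifier's memory and the public coins. Fix a minimum cut. Let $Y$ consist of the transcript of the side channel and the values on the edges of the cut. The value on $v_{\rm in}\to v_{\rm out}$ is the content of $v$ when its initialization or repair ends.

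The coins of all parties and $Y$ together determine $V$. To see this, consider in order of arrival the nodes $v$ with $v_{\rm out}$ on the collector's side of the cut. Either the first content of $v$ is part of $Y$, or every link into $v$ is deleted, is cut, or comes from an earlier such node. In both cases that content is determined. All later contents and messages of $v$ follow from it, the coins and the side channel. The verifier's memory also follows from the coins and the side channel.

The coins are independent of the file $X$, and $Y$ takes at most $2^{(\mu+o(1))L}$ values. Any guess of $X$ made from $V$ is therefore correct with probability at most

$$\delta=2^{(\mu+o(1))L-\mathcal M}.$$

The adversary knows $V$. It samples a second run, with file $X'$, independently from the conditional distribution of the run given $V$. The two runs are exchangeable, and $\mathbb P[X'=X]\le\delta$.

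In the first attack the adversary controls $Z_1$. The nodes of $Z_1\setminus Z_2$ show the collector their contents from the second run, and those of $Z_1\cap Z_2$ show zeros. The second attack is the same with $Z_1$ and $Z_2$ interchanged.

Exchanging the two runs turns the collector's view in one attack into its view in the other. If $\hat X$ is its output in the first attack, the two probabilities of correct decoding thus add up to

$$\mathbb P[\hat X=X]+\mathbb P[\hat X=X']\le1+\delta .$$

One of the two attacks gives the stated bound. ∎

*Proof of Theorem 1 (converse):* Fix $j\in\{e,t\}$, and put $m=k-2t+j-e$ and $c=t-j+e$. Let $J$ be a set of $j$ initial nodes.

First let $m$ initial nodes outside $J$ fail. Their replacements are $u_0,\dots,u_{m-1}$, and the helpers of $u_i$ include $J$ and $u_0,\dots,u_{i-1}$. This is possible because $j+m\le k\le d$.

Next let $e$ nodes of $J$ fail, followed by $2c-e$ more initial nodes outside $J$. There are enough of these, since $j+m+2c-e=k<n$. Split the $2c$ new nodes into two sets $W_1,W_2$ of size $c$. There have been $m+2c\le k$ repairs in all.

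Put $Z_1=J\cup W_1$ and $Z_2=J\cup W_2$. Each has $j+c=t+e\le b$ members. At most $j$ of its members are active at once until the $e$ nodes of $J$ have been replaced, and at most $j-e+c=t$ afterwards. So the adversary may corrupt either set.

Let $K$ consist of $u_0,\dots,u_{m-1}$, the $j-e$ remaining nodes of $J$, and $W_1\cup W_2$. It has exactly $k$ members, and $K\setminus(Z_1\cup Z_2)=\{u_0,\dots,u_{m-1}\}$. All links out of $J$ are deleted. For each $u_i$, cut either its storage edge or the links from its $d-j-i$ helpers outside $J\cup\{u_0,\dots,u_{i-1}\}$, whichever is cheaper. This shows that

$$\mu(K,Z_1,Z_2)\le S(j,j+m).$$

The choices $j=e$ and $j=t$ give the two terms of (2). By Lemma 4, at any rate above $C$ we have $\mathbb P[F]\ge1/2-o(1)$. ∎

*Proof of Theorem 3:* The upper bound is Lemma 4. For achievability we may take all sizes to be integers. Let $B$ be the stated minimum, which we may assume is positive, and let $X\in\mathbb F_q^{B\times N}$.

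The verifier builds the code as in Theorem 2, with $\alpha_v$ storage vertices for node $v$ and $\beta_{hv}$ packet vertices for the link $h\to v$. No vertex is retired and no node is banned. A newcomer $v$ may accuse any set of its helpers. For each accused helper $h$, the verifier records the pair $\{h,v\}$ and leaves that link out of the code.

Call $Z\in\mathcal Z$ an *explanation* if it meets every recorded pair. As long as honest nodes accuse only corrupt nodes, the set of nodes corrupted so far is an explanation.

Let $Z_1,Z_2$ be explanations and let $K$ be a collector whose nodes have all arrived. Every link left out of the code meets both $Z_1$ and $Z_2$, so it is also deleted in the definition of $\mu(K,Z_1,Z_2)$. The links in use therefore carry an integral flow of value $B$ to $K\setminus(Z_1\cup Z_2)$. Consecutive groups of vertices in the code's graph are completely joined, so this flow gives $B$ vertex-disjoint paths from the sources. Every separator thus has size at least $B$. By Lemma 1, the matrices of $K\setminus(Z_1\cup Z_2)$ have rank $B$.

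A collector looks for an explanation $Z$ and a file that agrees with the data on $K\setminus Z$. The true corrupt set and the true file are one solution. By the rank property, every solution has the same file.

In a repair, the newcomer draws $\rho$ after its packets arrive. The verifier passes $\rho$ to the active collector set provided by the hypothesis, and these nodes return their contents multiplied by $r=(1,\rho,\dots,\rho^{N-1})^T$. The verifier applies the collector's decoder to the answers and sends $Xr$ to the newcomer, which tests its packets as in Theorem 2.

An honest newcomer accepts every correct packet, and it accepts a given wrong packet with probability at most $N/q$. The number of links is fixed. Taking $q$ to be a power of two between $N^2$ and $2N^2$ gives $\mathbb P[F]\to0$ at rate $B$, with $O(\log\mathcal M)$ extra bits per repair. ∎

## REFERENCES

[1] T. K. Dikaliotis, A. G. Dimakis and T. Ho, "Security in distributed storage systems by communicating a logarithmic number of bits," *Proc. IEEE ISIT*, 2010.

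[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] S. Pawar, S. El Rouayheb and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1009.2556.

[4] K. V. Rashmi, N. B. Shah, K. Ramchandran and P. V. Kumar, "Regenerating codes for errors and erasures in distributed storage," *Proc. IEEE ISIT*, 2012. arXiv:1202.1050.

[5] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] X. Fan, O. Kosut and A. B. Wagner, "Variable packet-error coding," arXiv:1608.01408.

[7] N. Silberstein, A. S. Rawat and S. Vishwanath, "Error-correcting regenerating and locally repairable codes via rank-metric codes," arXiv:1312.3194.

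[8] R. Bitar and S. El Rouayheb, "Securing data against limited-knowledge adversaries in distributed storage systems," arXiv:1504.05999.

[9] P. Tian, S. Jaggi, M. Bakshi and O. Kosut, "Arbitrarily varying networks: Capacity-achieving computationally efficient codes," arXiv:1605.01834.

[10] L. Nutman and M. Langberg, "Adversarial models and resilient schemes for network coding," *Proc. IEEE ISIT*, 2008.

[11] O. Kosut, L. Tong and D. Tse, "Polytope codes against adversaries in networks," arXiv:1112.3307.

[12] J. Hendricks, G. R. Ganger and M. K. Reiter, "Verifying distributed erasure-coded data," *Proc. ACM PODC*, 2007.

[13] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," *Proc. TCC*, 2006.

[14] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[15] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

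[16] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, vol. 28, 2010.
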